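# Moreau-Yosida regularization in state constrained Poisson control: when does the state converge faster than the control?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The errors of state and control along the Moreau-Yosida path (with zero shift) are compared for distributed control of the Poisson equation in two and three dimensions. For a constant positive state bound and a desired state in $H^1$, the $L^2$-order of the state is at most twice that of the control. The factor two is attained if, in addition, the data are smooth and the active set is a smoothly bounded region with strict complementarity. The exact orders in the penalty parameter are then $3/8$ for the control, $7/12$ for the state in $H^1$, and $3/4$ for the state in $L^2$, and the leading error terms are identified. For bounds in $W^{2,\infty}$, planar examples show that the $L^2$-orders of state and control can both be arbitrarily close to $1/4$. Consequences for coupling the penalty parameter to the mesh size are drawn.

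**Mathematics Subject Classification (2020):** 49M41, 49K20, 35J40, 35B25, 65N15

**Keywords:** Elliptic optimal control problem, Moreau-Yosida regularization, pointwise state constraints, state error, boundary layer.

## 1 Introduction

This paper is concerned with the accuracy of the state when a pointwise state constraint is replaced by a quadratic penalty. Such Moreau-Yosida regularizations underlie the path-following method of [6]. The usual analysis bounds the error of the control and transfers this bound to the state. Computations suggest that much is lost in the transfer. We ask which quantity governs the state error, and how much faster than the control the state can converge.

Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a bounded domain which is smooth or convex. Denote by $\mathcal G:L^2(\Omega)\to Y:=H^2(\Omega)\cap H^1_0(\Omega)$ the solution operator of the Dirichlet problem for $-\Delta$. We consider

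$$\min_{q\in L^2(\Omega)} J(q)=\tfrac12\|\mathcal Gq-y_0\|^2+\tfrac\alpha2\|q\|^2\quad\text{subject to}\quad \mathcal Gq\le b\ \text{ in }\Omega, \tag{1.1}$$

where $\|\cdot\|$ is the $L^2$-norm, $y_0\in H^1(\Omega)$, and $b\in W^{2,\infty}(\Omega)$ is positive on $\partial\Omega$. The regularized problem is

$$\min_{q\in L^2(\Omega)} J^\gamma(q)=J(q)+\tfrac\gamma2\|(\mathcal Gq-b)^+\|^2 . \tag{1.2}$$

A dilation of $\Omega$ reduces $\alpha$ to $1$ without changing $\gamma$, so we take $\alpha=1$. Let $u,u^\gamma$ be the solutions and $y,y^\gamma$ their states, and put $a(\phi,\psi)=(\Delta\phi,\Delta\psi)+(\phi,\psi)$.

A Slater point exists. Hence there is a measure $\lambda\ge0$, supported in the compact active set $\mathcal A=\{y=b\}\subset\Omega$, such that (see [2])

$$a(y,\phi)=(y_0,\phi)-\langle\lambda,\phi\rangle,\qquad a(y^\gamma,\phi)=(y_0,\phi)-(\lambda^\gamma,\phi)\qquad\forall\phi\in Y, \tag{1.3}$$

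where $\lambda^\gamma=\gamma(y^\gamma-b)^+$. It is standard that $u^\gamma\to u$ in $L^2(\Omega)$ and $V(\gamma):=J(u)-J^\gamma(u^\gamma)\to0$ as $\gamma\to\infty$; compare [6].

Hintermüller and Hinze [5] estimated $\|u-u^\gamma\|$ and, through it, $\|y-y^\gamma\|_{H^1}$. Hintermüller, Schiela and Wollner [7] sharpened the underlying bound for the maximal constraint violation and gave conditions for higher rates. In [5, Section 4] a higher order is observed numerically for $\|y-y^\gamma\|$. It is explained there by the hypothesis that $y^\gamma$ changes most where it is infeasible. Under this hypothesis the state error inherits the order of $\|(y^\gamma-b)^+\|$, and in particular is $O(\gamma^{-1/2})$. We show that both conclusions fail in general, and that the relevant quantity for constant $b$ is the penalty term.

The paper is organized as follows. In Section 2 we prove, for constant $b$ and arbitrary active sets,

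$$\gamma\|(y^\gamma-b)^+\|^2\le C\|y-y^\gamma\|.$$

Thus the order of the state is at most twice that of the control. We also construct planar problems with $b\in W^{2,\infty}(\Omega)$ and

$$c\gamma^{-1/4-\beta}\le\|y-y^\gamma\|\le C\|u-u^\gamma\|\le C\gamma^{-1/4},$$

where $\beta>0$ is arbitrarily small. Section 3 treats constant $b$, smooth data, and smooth active regions with strict complementarity. There

$$\|u-u^\gamma\|\asymp\gamma^{-3/8},\qquad \|y-y^\gamma\|_{H^1}\asymp\gamma^{-7/12},\qquad \|y-y^\gamma\|\asymp\gamma^{-3/4},$$

and the asymptotic constants are determined. Section 4 relates $\gamma$ to the mesh size in that setting.

To our knowledge, no order for the state beyond that of the control has been proved for (1.2) with a singular multiplier. For second order obstacle problems, sharp penalty estimates follow from the maximum principle [9], which (1.3) lacks. That duality arguments can fail for variational inequalities is known from finite element theory [4]. We combine duality with inner variations, in the spirit of the Pohozaev identities in [11]. The boundary layer of Section 3 is that of a beam on a foundation which reacts in compression only, where lift-off is a classical phenomenon [12].

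## 2 Analysis of the regularized problem (1.2)

The norm $\|\cdot\|_a$ induced by $a$ is equivalent to the $H^2$-norm on $Y$. Let $\|\cdot\|_*$ be its dual norm. We write $t^-=\max(0,-t)$ and

$$\varepsilon=\gamma^{-1/4},\qquad v=b-y,\qquad v^\gamma=b-y^\gamma,\qquad e=y-y^\gamma=v^\gamma-v .$$

Then $\lambda^\gamma=\gamma(v^\gamma)^-$, $\Delta e=u^\gamma-u$, and

$$a(e,\phi)=\langle\lambda^\gamma-\lambda,\phi\rangle\qquad\forall\phi\in Y. \tag{2.1}$$

Throughout, $\gamma$ is sufficiently large and $c,C>0$ do not depend on it. Since $e\to0$ uniformly, $\lambda^\gamma$ is eventually supported in any given neighborhood of $\mathcal A$.

We begin with an error identity of Prager-Synge type [10]. For $\phi\in Y$ and $0\le\nu\in L^2(\Omega)$ set

$$E(\phi,\nu)=\tfrac12\|a(\phi,\cdot)-\nu+\lambda\|_*^2+\tfrac1{2\gamma}\|\nu-\gamma(v+\phi)^-\|^2+(\nu,(v+\phi)^+).$$

**Lemma 2.1.** *We have $V(\gamma)=E(0,\lambda^\gamma)$ and $E(\phi,\nu)=E(\phi,\lambda^\gamma)+E(e,\nu)$. In particular, each of the quantities*

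$$\|e-\phi\|_a^2,\quad \gamma\|(v^\gamma)^--(v+\phi)^-\|^2,\quad \gamma^{-1}\|\lambda^\gamma-\nu\|^2,\quad (\lambda^\gamma,(v+\phi)^+),\quad (\nu,(v^\gamma)^+)$$

*is at most $2E(\phi,\nu)$.*

*Proof.* Expanding the squares and using (1.3) gives

$$E(\phi,\nu)=\big[J^\gamma(u+\Delta\phi)-J(u)\big]+\big[\tfrac12\|\nu-\lambda\|_*^2+(v,\nu)+\tfrac1{2\gamma}\|\nu\|^2\big].$$

The first bracket depends only on $\phi$ and the second only on $\nu$. Since $E(e,\lambda^\gamma)=0$ by (2.1), both identities follow. The listed quantities are, up to a factor, terms of $E(\phi,\lambda^\gamma)$ or $E(e,\nu)$. □

The next lemma exploits the behavior of $\Delta^2$ under dilations and translations. Put $K_0=x\cdot\nabla+\frac d2-2$ and $K_j=\partial_j$.

**Lemma 2.2.** *There holds*

$$\big|2\gamma\|(v^\gamma)^-\|^2-\langle\lambda^\gamma-\lambda,K_0b\rangle\big|+\sum_{j=1}^d|\langle\lambda^\gamma-\lambda,K_jb\rangle|\le C\|e\|.$$

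*Proof.* Fix $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ near $\mathcal A$. Let $K$ be one of the $K_j$, and let $X$ be its vector field, that is, $x$ or a unit vector. For $\phi\in H^3_{\rm loc}$ we have $\Delta\phi\,\Delta K\phi=\frac12\operatorname{div}(X|\Delta\phi|^2)$. As $y^\gamma\in H^4_{\rm loc}$, we may test (1.3) with $\zeta Ky^\gamma$. This yields $(\lambda^\gamma,Ky^\gamma)=\Pi(y^\gamma)$, where

$$\Pi(\phi)=(y_0-\phi,\zeta K\phi)+\int_\Omega\Big[\tfrac12(X\cdot\nabla\zeta)|\Delta\phi|^2-\Delta\phi\,(2\nabla\zeta\cdot\nabla K\phi+K\phi\,\Delta\zeta)\Big].$$

After integration by parts, the first term is the sum of a linear and a quadratic form, both bounded on $L^2(\Omega)$. Here $y_0\in H^1(\Omega)$ is used. The integral involves only $\operatorname{supp}\nabla\zeta$. Near this set $\Delta^2e+e=0$, so the $H^2$-norm of $e$ on it is at most $C\|e\|$. Hence $|\Pi(y^\gamma)-\Pi(y)|\le C\|e\|$.

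Next, $(\lambda^\gamma,K(y^\gamma-b))$ vanishes for $K=K_j$ with $j\ge1$, and equals $-2\gamma\|(v^\gamma)^-\|^2$ for $K=K_0$. The latter tends to zero by Lemma 2.1. By (2.1), $\lambda^\gamma$ is bounded in $L^1$ and converges to $\lambda$ weakly as a measure. Therefore $\Pi(y)=\langle\lambda,Kb\rangle$, and subtraction proves the claim. □

**Theorem 2.3.** *Let $b$ be a positive constant. Then*

$$\gamma\|(y^\gamma-b)^+\|^2\le C\|y-y^\gamma\|,\qquad \|u-u^\gamma\|^2\le 2V(\gamma)\le C\int_\gamma^\infty\|y-y^s\|\,\frac{ds}s. \tag{2.2}$$

*Consequently:*

*(a) If $\|y-y^\gamma\|=O(\gamma^{-\sigma})$ with $\sigma>0$, then $\|u-u^\gamma\|=O(\gamma^{-\sigma/2})$.*

*(b) If $\|y-y^\gamma\|\le C\|(y^\gamma-b)^+\|$ along a sequence $\gamma\to\infty$, then $\lambda\in L^2(\Omega)$.*

*Proof.* The function $K_0b$ is constant, and with $\zeta$ as above

$$|\langle\lambda^\gamma-\lambda,1\rangle|=|(e,\Delta^2\zeta+\zeta)|\le C\|e\|.$$

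So Lemma 2.2 gives the first inequality. The optimal value of (1.2) has derivative $\frac12\|(y^\gamma-b)^+\|^2$ with respect to $\gamma$. Hence $2V(\gamma)=\int_\gamma^\infty\|(y^s-b)^+\|^2ds$, and Lemma 2.1 completes the proof of (2.2) and (a). In case (b), the first inequality shows that $\|\lambda^\gamma\|$ is bounded along the sequence. □

For bounds which are merely in $W^{2,\infty}$, the class admitted in [5], the translation identities show that the state may gain almost nothing.

**Theorem 2.4.** *Let $d=2$ and $0<\beta<1$. There exist $y_0\in C^2(\bar\Omega)$ and $b\in W^{2,\infty}(\Omega)$, with $b=1$ near $\partial\Omega$, such that*

$$c\gamma^{-1/4-\beta}\le\|y-y^\gamma\|\le C\|u-u^\gamma\|\le C\gamma^{-1/4}.$$

*Proof.* We may assume $\Sigma=\{0\}\times[-r,r]\subset\Omega$. Let $\lambda=|x_2|^{\beta-1}dx_2$ on $\Sigma$, and let $\Phi=\frac1{8\pi}|x|^2\log|x|$ be the fundamental solution of $\Delta^2$. The function $\Phi*\lambda$ is of class $C^2$ and even in $x_1$. Choose $L$ so that $\tilde y=-\Phi*\lambda-Lx_1^2$ satisfies $\partial_1^2\tilde y\le-4$ on a ball containing $\Omega$. Set

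$$\tilde b=\tilde y(0,x_2)+x_1|x_1|+\big((x_2^2-r^2)^+\big)^2 .$$

Then $\tilde b-\tilde y\ge0$, with equality exactly on $\Sigma$. Take $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $\Sigma$, and define

$$y=\chi\tilde y,\qquad b=\chi\tilde b+1-\chi,\qquad y_0=\Delta^2y+y+\lambda .$$

We have $y_0=y$ near $\Sigma$, and $y_0$ is smooth elsewhere. By (1.3), $y$ is optimal with multiplier $\lambda$, and $\mathcal A=\Sigma$.

Let $\nu$ be the mollification of $\lambda$ at scale $\varepsilon$ with an even kernel. In two dimensions, mollification changes $\phi\in H^2$ by at most $C\varepsilon\|\phi\|_{H^2}$ at every point, so $\|\nu-\lambda\|_*\le C\varepsilon$. Also $(v,\nu)\le C\varepsilon^2$ and $\|\nu\|\le C/\varepsilon$. Thus $E(0,\nu)\le C\varepsilon^2$, and Lemma 2.1 gives

$$\|e\|_a\le C\varepsilon,\qquad\|\lambda^\gamma\|\le C/\varepsilon .$$

This proves the upper bounds.

Near $\Sigma$ we have $\partial_1b=2|x_1|$, so Lemma 2.2 yields $\int|x_1|\lambda^\gamma\le C\|e\|$. Testing (2.1) with a cutoff function for the disk $B_R$ about the origin gives

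$$\int_{B_R}\lambda^\gamma\ge cR^\beta-C\varepsilon/R\ge\tfrac c2R^\beta$$

if $R$ is a large multiple of $\varepsilon^{1/(1+\beta)}$. The strip $B_R\cap\{|x_1|\le t\}$ carries mass at most $C(tR)^{1/2}/\varepsilon$. This is at most $\frac c4R^\beta$ if $t$ is a small multiple of $\varepsilon^2R^{2\beta-1}$. Therefore

$$C\|e\|\ge tR^\beta\ge c\,\varepsilon^{(1+5\beta)/(1+\beta)}\ge c\,\varepsilon^{1+4\beta}. \qquad\square$$

## 3 Error analysis for regular active sets

From now on $b$ is a positive constant. We put $f=y_0-b$ and $\mathcal I=\Omega\setminus\mathcal A$, so that $\Delta^2v+v+f=\lambda$.

Suppose that $\mathcal A$ is the closure of a nonempty open set with $C^\infty$ boundary $\Gamma$, and that $y_0$ is $C^\infty$ near $\mathcal A$. Let $n$ be the signed distance to $\Gamma$, positive in $\mathcal I$, and let $H=\Delta n$. Near $\Gamma$ we use normal coordinates $(x',n)$ with $x'\in\Gamma$. Functions on $\Gamma$ are extended constantly along normals.

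Since $v=\partial_nv=0$ on $\Gamma$, the function $v|_{\mathcal I}$ is smooth up to $\Gamma$. Since $\lambda$ is a measure, Green's formula gives $\Delta v=0$ on $\Gamma$ and the decomposition known from [1],

$$\lambda=f\,\chi_{\mathcal A}\,dx+g\,dS|_\Gamma,\qquad g=\partial_n^3v|_\Gamma .$$

Evaluating $\Delta^2v+v+f=0$ on $\Gamma$ shows

$$v=\tfrac16gn^3-\tfrac1{24}(f+2Hg)|_\Gamma\,n^4+O(n^5)\qquad(n>0). \tag{3.1}$$

**Assumption 3.1.** The above smoothness conditions hold, $f>0$ on $\mathcal A$, and $g>0$ on $\Gamma$.

Every smooth compact region $\mathcal A\subset\Omega$ occurs in this way. Take $y=b$ on $\mathcal A$ and $y=b-n^3+Ln^4$ for small $n>0$, with $L$ large. Continue $y$ smoothly, with compact support and with $y<b$ in $\mathcal I$. Then set $y_0=\Delta^2y+y$ in $\mathcal I$ and extend it smoothly with $y_0>b$ on $\mathcal A$.

Let $s_*\approx2.365$ be the first positive root of $\tan s+\tanh s=0$, and put

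$$\kappa=\frac1{\sin s_*\sinh s_*}\approx0.270,\qquad c_0=\frac{\sqrt2}3\coth^3s_*\approx0.497 .$$

Let $z\in H^2(\mathcal I)$ be the weak solution of

$$\Delta^2z+z=0\ \text{ in }\mathcal I,\qquad z=\Delta z=0\ \text{ on }\partial\Omega,\qquad z=-c_0g,\quad \partial_nz=c_0\big(f+\tfrac12Hg\big)\ \text{ on }\Gamma. \tag{3.2}$$

**Theorem 3.2.** *Let $b>0$ be constant and let Assumption 3.1 hold. Then, as $\gamma\to\infty$,*

$$\gamma^{3/4}(y-y^\gamma)\to z\quad\text{in }L^2(\mathcal I), \tag{3.3}$$

$$\gamma^{3/2}\|y-y^\gamma\|^2_{L^2(\mathcal A)}\to\frac{2\kappa^3}{21}\int_\Gamma\frac{g^3}f, \tag{3.4}$$

$$\gamma^{7/6}\|\nabla(y-y^\gamma)\|^2\to\frac3{35}\int_\Gamma\Big(\frac{24\kappa^7g^7}{f}\Big)^{1/3}. \tag{3.5}$$

*Moreover, with the positive absolute constants $I_2,I_3$ from (3.8),*

$$\gamma^{3/4}\|u-u^\gamma\|^2\to I_3\int_\Gamma g^2,\qquad \gamma^{7/4}\|(y^\gamma-b)^+\|^2\to I_2\int_\Gamma g^2 . \tag{3.6}$$

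The proof occupies the rest of this section. Lemma 2.1 will locate $e$ up to $O(\varepsilon^2)$ in $H^2$. Two separate arguments then reach the accuracy $o(\varepsilon^3)$ in $L^2(\mathcal A)$ and in $L^2(\mathcal I)$.

### 3.1 An approximate solution

For small $|\mu|$ let $U_\mu$ solve $U''''=-U$ with

$$(U,U',U'',U''')(0)=(0,1,6\mu,18\mu^2).$$

With $s=t/\sqrt2$ we have $U_0(t)=(\sin s\cosh s+\cos s\sinh s)/\sqrt2$. Its first positive zero $\sqrt2s_*$ is simple, and there $U_0'''=-1/\kappa$ and $U_0''=-\sqrt2\coth s_*/\kappa$. Hence the first positive zero $T_\mu$ of $U_\mu$ depends smoothly on $\mu$, and so do

$$\kappa_\mu=-1/U_\mu'''(T_\mu),\qquad t_2=-\kappa_\mu U_\mu''(T_\mu),\qquad t_1=t_2-T_\mu .$$

For $\mu=0$ we have $\kappa_0=\kappa$, $t_1<0<t_2$ and $t_2^3/6=c_0$. For small $\mu\ge0$ define

$$W_\mu(t)=\begin{cases}\kappa_\mu\sigma\big((1-\mu\sigma)^+\big)^3,\quad\sigma=t_1-t,& t\le t_1,\\ -\kappa_\mu U_\mu(t-t_1),& t_1\le t\le t_2,\\ (t^3-t_2^3)/6,& t\ge t_2.\end{cases}$$

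The pieces join in $C^3$ at $t_1$ and $t_2$. Only the first derivative at $t_2$ needs an argument. The quantity $2U'U'''-(U'')^2+U^2$ is constant and vanishes at $0$, which gives $W_\mu'(t_2-)=t_2^2/2$. For $\mu>0$ and $t_0=t_1-1/\mu$ we thus have

$$W_\mu''''=W_\mu^--24\kappa_\mu\mu^3\chi_{(t_0,t_1)}+6\kappa_\mu\mu^2\delta_{t_0}. \tag{3.7}$$

Write $W=W_0$ and $\widetilde W=W-(t^+)^3/6$, and set

$$I_1=\int_0^\infty W^-\,\frac{t^3}6\,dt,\qquad I_2=\int_{\mathbb R}(W^-)^2,\qquad I_3=\int_{\mathbb R}(\widetilde W'')^2 . \tag{3.8}$$

The function $\widetilde W''$ has compact support, $\widetilde W=-c_0$ for $t\ge t_2$, and $\widetilde W''''=W^--\delta_0$. Testing this equation with $(t^+)^3/6$ gives $I_1=W(0)+c_0$. Testing it with $\widetilde W$ gives $I_3=-I_2-I_1-W(0)$. Therefore

$$I_1-W(0)=c_0,\qquad I_1+\tfrac12I_2+\tfrac12I_3=\tfrac12c_0 . \tag{3.9}$$

Let $f_\varepsilon=f|_\Gamma-L\varepsilon^{2/3}$, with $L$ fixed below, and determine $\mu=\mu(x')$ from

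$$24\kappa_\mu\mu^3g=\varepsilon f_\varepsilon . \tag{3.10}$$

By the inverse function theorem, $\mu\asymp\varepsilon^{1/3}$ and its tangential derivatives are $O(\varepsilon^{1/3})$. We define the *lift-off layer* and the *contact layer* by

$$\Lambda=\{\varepsilon t_0<n<\varepsilon t_1\}\subset\mathcal A,\qquad S=\{\varepsilon t_1<n<\varepsilon t_2\}.$$

For small $\varepsilon$, $\Lambda$ lies in $\{|n|\le C_1\varepsilon^{2/3}\}$ with $C_1$ independent of $L$. We can therefore fix $L$ such that $0\le f-f_\varepsilon\le C\varepsilon^{2/3}$ in $\Lambda$.

Let $\zeta(n)$ be a fixed cutoff function for a thin tubular neighborhood of $\Gamma$, equal to $1$ near $\Gamma$. Set

$$w=\varepsilon^3g\,\zeta(n)\Big[W_\mu(n/\varepsilon)-\tfrac16(n^+/\varepsilon)^3\Big],$$

$$\nu=\varepsilon^{-1}gW_\mu^-(n/\varepsilon)+f\chi_{\mathcal A}-f_\varepsilon\chi_\Lambda+\frac j{2\varepsilon}\chi_{\{|n-\varepsilon t_0|<\varepsilon\}},$$

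where $j=6\kappa_\mu\mu^2g=O(\varepsilon^{2/3})$. Then $\nu\ge0$. The function $w$ is $C^1$ and piecewise smooth, so $w\in Y$. The formulas give the following pointwise bounds, which persist under tangential differentiation within each piece:

| | $w$ | $\partial_nw$ | $\partial_n^2w$ |
|---|---|---|---|
| in $\Lambda$ | $O(\varepsilon^{8/3})$ | $O(\varepsilon^2)$ | $O(\varepsilon^{4/3})$ |
| in $S$ | $O(\varepsilon^3)$ | $O(\varepsilon^2)$ | $O(\varepsilon)$ |
| elsewhere | $O(\varepsilon^3)$ | $O(\varepsilon^3)$ | $O(\varepsilon^3)$ |

In particular, $w$, $\nabla w$ and the tangential derivatives of $\nabla w$ are $O(\varepsilon^{7/3})$ in $L^2$. Also $w=0$ in $\mathcal A\setminus(\bar\Lambda\cup\bar S)$.

By (3.1) and $g>0$, there is a constant $M>t_2$ such that

$$v+w=\varepsilon^3gW_\mu(n/\varepsilon)+O(\varepsilon^4)\ \text{ for }0\le n\le M\varepsilon,\qquad v+w\ge v/2\ \text{ in the rest of }\mathcal I. \tag{3.11}$$

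**Lemma 3.3.** *We have $E(w,\nu)\le C\varepsilon^4$.*

*Proof.* Write $\Delta=\partial_n^2+T$, where $T$ is the sum of $H\partial_n$ and the Laplace-Beltrami operator of the level sets of $n$. Then

$$\Delta^2-\partial_n^4=(\Delta+\partial_n^2)T+[T,\partial_n^2].$$

The commutator applied to $w$ is a sum of operators of order at most two applied to $w$ and $\partial_nw$. Hence

$$\|\Delta^2w-\partial_n^4w+w\|_*\le C(\|Tw\|+\|w\|_{H^1})\le C\varepsilon^{7/3}.$$

By (3.7) and (3.10),

$$\partial_n^4w-\nu+\lambda=j\Big[\delta(n-\varepsilon t_0)-\tfrac1{2\varepsilon}\chi_{\{|n-\varepsilon t_0|<\varepsilon\}}\Big]+O(\varepsilon^3),$$

where the last term comes from $\zeta$. On each normal the bracket annihilates affine functions of $n$. By Taylor's formula, the right-hand side therefore has dual norm at most $C\varepsilon^{2/3}\varepsilon^{3/2}$. So the first term of $E(w,\nu)$ is $O(\varepsilon^4)$.

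By (3.11), $\nu-\gamma(v+w)^-$ is the sum of a bounded function and the last term of $\nu$, whose $L^2$-norm is $O(\varepsilon^{1/6})$. So the second term of $E(w,\nu)$ is $O(\varepsilon^4)$.

There are three contributions to $(\nu,(v+w)^+)$.

- In $S$, $\nu$ has bounded mass and $(v+w)^+\le C\varepsilon^4$.
- In $\Lambda$, the term $f-f_\varepsilon$ contributes at most $C\varepsilon^{2/3}\varepsilon^{8/3}|\Lambda|\le C\varepsilon^4$.
- The last term of $\nu$ has mass $O(\varepsilon^{2/3})$, and $w\le C\varepsilon^{11/3}$ on its support.

This proves the lemma. □

Put $\theta=e-w$. Lemmas 2.1 and 3.3 give

$$\|\theta\|_{H^2}\le C\varepsilon^2,\qquad\|(v^\gamma)^--(v+w)^-\|\le C\varepsilon^4,\qquad\|\lambda^\gamma-\nu\|\le C, \tag{3.12}$$

$$(\nu,(v^\gamma)^+)+(\lambda^\gamma,(v+w)^+)\le C\varepsilon^4 . \tag{3.13}$$

Together with the table and $\mu=O(\varepsilon^{1/3})$, this shows that, with remainders measured in $L^2(\Omega)$,

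$$\Delta e=\varepsilon g\widetilde W''(n/\varepsilon)+O(\varepsilon^{5/3}),\qquad \gamma^{1/2}(v^\gamma)^-=\varepsilon gW^-(n/\varepsilon)+O(\varepsilon^{5/3}). \tag{3.14}$$

### 3.2 Estimate on the active set

**Lemma 3.4.** *There holds $\|\theta\|_{L^2(\mathcal A)}\le C\varepsilon^{22/7}$ and $\|\theta\|_{L^1(\Gamma)}\le C\varepsilon^{7/2}$.*

*Proof.* Wherever $v+w\le0$, we have

$$|\theta|\le(v^\gamma)^++|(v^\gamma)^--(v+w)^-|. \tag{3.15}$$

Let $\mathcal A_\varepsilon=\{x\in\mathcal A:\operatorname{dist}(x,\Gamma)>C_1\varepsilon^{2/3}\}$. On this set $v+w=0$ and $\nu\ge f\ge c$. So (3.12) and (3.13) give $\|\theta\|_{L^1(\mathcal A_\varepsilon)}\le C\varepsilon^4$. The sets $\mathcal A_\varepsilon$ are uniformly smooth, and the Gagliardo-Nirenberg inequality yields, for $d\le3$,

$$\|\theta\|_{L^2(\mathcal A_\varepsilon)}\le C\|\theta\|_{L^1(\mathcal A_\varepsilon)}^{4/(d+4)}\|\theta\|_{H^2}^{d/(d+4)}\le C\varepsilon^{22/7}.$$

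For an interval $I$ of length $\ell$ and either half $I'$ of it,

$$\|\phi\|_{L^2(I)}\le C\|\phi\|_{L^2(I')}+C\ell^2\|\phi''\|_{L^2(I)}.$$

Apply this on the normal segments $-2C_1\varepsilon^{2/3}<n<0$. The additional term is $O(\varepsilon^{10/3})$, and the first claim follows.

On $N=\{|n|<\varepsilon\}$ we have $v+w<0$ and $\nu\ge c/\varepsilon$, because $t_1<-1$ and $t_2>1$. Hence (3.15) gives $\|\theta\|_{L^1(N)}\le C\varepsilon^5+C\varepsilon^{9/2}$. Taylor's formula on the normals then shows

$$\|\theta\|_{L^1(\Gamma)}\le C\varepsilon^{-1}\|\theta\|_{L^1(N)}+C\varepsilon^{3/2}\|\partial_n^2\theta\|_{L^2(N)}\le C\varepsilon^{7/2}. \qquad\square$$

### 3.3 Estimate on the inactive set

A duality argument on $\mathcal I$ produces boundary terms containing $e$ and $\partial_ne$ on $\Gamma$. The preceding estimates do not control $\partial_ne$ to order $\varepsilon^3$. We eliminate this term by an inner variation which moves $\Gamma$ in the normal direction.

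**Lemma 3.5.** *For every $\xi\in H^{5/6}(\mathcal I)$,*

$$|(\xi,e-\varepsilon^3z)_{\mathcal I}|\le C\varepsilon^{22/7}\|\xi\|_{L^2(\mathcal I)}+C\varepsilon^{7/2}\|\xi\|_{H^{5/6}(\mathcal I)}. \tag{3.16}$$

*Proof.* We write $\doteq$ for equality up to the right-hand side of (3.16).

*Step 1: the dual problem.* Let $Z\in Y$ vanish on $\mathcal A$ and satisfy $a(Z,\phi)=(\xi,\phi)_{\mathcal I}$ for all $\phi\in Y$ vanishing on $\mathcal A$. By boundary regularity for the biharmonic Dirichlet problem [8], the $H^{4+s}$-norm of $Z$ on a one-sided neighborhood of $\Gamma$ in $\mathcal I$ is at most $C\|\xi\|_{H^s}$, for $0\le s\le1$. On $\Gamma$ define

$$\eta=\Delta Z/g,\qquad B=\partial_n\Delta Z+f\eta .$$

Since $d\le3$, the trace and embedding theorems give

$$\|\eta\|_{L^\infty(\Gamma)}+\|B\|_{L^2(\Gamma)}\le C\|\xi\|,\qquad \|Z\|_{C^3}+\|\eta\|_{W^{2,3}(\Gamma)}+\|\eta\|_{W^{1,\infty}(\Gamma)}\le C\|\xi\|_{H^{5/6}}, \tag{3.17}$$

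where the $C^3$-norm is taken on that neighborhood. Green's formula reads

$$(\xi,\phi)_{\mathcal I}=a(Z,\phi)+\int_\Gamma(\Delta Z\,\partial_n\phi-\partial_n\Delta Z\,\phi)\qquad\forall\phi\in Y. \tag{3.18}$$

By (2.1), $a(Z,e)=(\lambda^\gamma,Z)$.

*Step 2: the inner variation.* Let $X=\eta\,\zeta(n)\nabla n$ and write $X\phi=X\cdot\nabla\phi$. As $e\in H^3$ on the support of $X$, we may test (2.1) with $Xe$. Put $P=\frac\gamma2((v^\gamma)^-)^2$. Then $\lambda^\gamma\nabla v^\gamma=-\nabla P$, and hence

$$a(e,Xe)=\int_\Omega P\operatorname{div}X-(\lambda^\gamma,Xv)-\langle\lambda,Xe\rangle .$$

The structure of $\lambda$ gives

$$\langle\lambda,Xe\rangle=\int_\Gamma(\Delta Z\,\partial_ne+f\eta e)-\int_{\mathcal A}e\operatorname{div}(fX).$$

Substituting into (3.18) with $\phi=e$ removes $\partial_ne$. With $R=Z-Xv$ we obtain the exact identity

$$(\xi,e)_{\mathcal I}=(\lambda^\gamma,R)-\int_\Gamma Be+\int_\Omega P\operatorname{div}X-a(e,Xe)+\int_{\mathcal A}e\operatorname{div}(fX). \tag{3.19}$$

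*Step 3: evaluation of (3.19).* The function $R$ vanishes on $\mathcal A$. On $\Gamma$ we have $\Delta Z=\partial_n^2Z$ and $\partial_n\Delta Z=\partial_n^3Z+H\Delta Z$. So (3.1) shows that

$$R=\partial_nR=\partial_n^2R=0,\qquad\partial_n^3R=B+H\Delta Z\qquad\text{on }\Gamma .$$

For small $n>0$ we therefore have $|R|\le Cn^3\|\xi\|_{H^{5/6}}$. Moreover, $\partial_n^4R$ has $L^2$-norm at most $C\|\xi\|$ there.

Outside the layer $\{0<n<M\varepsilon\}$, (3.11) gives $|R|\le C(v+w)^+\|\xi\|_{H^{5/6}}$ on the support of $\lambda^\gamma$. By (3.13), this region contributes $O(\varepsilon^4)\|\xi\|_{H^{5/6}}$. Inside the layer, (3.12) allows us to replace $\lambda^\gamma$ by $\nu$ with an error $O(\varepsilon^{7/2})\|\xi\|_{H^{5/6}}$. Taylor expansion of $R$ and $W_\mu^-=W^-+O(\varepsilon^{1/3})$ now yield

$$(\lambda^\gamma,R)\doteq\varepsilon^3I_1\int_\Gamma g\,(B+H\Delta Z).$$

Lemma 3.4 and (3.17) give

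$$\int_\Gamma Be\doteq\varepsilon^3W(0)\int_\Gamma gB .$$

For the third term, note that $\operatorname{div}X=\eta(\zeta'+\zeta H)$ contains no derivative of $\eta$. By (3.14), with an error $O(\varepsilon^{19/6})\|\xi\|$,

$$\int_\Omega P\operatorname{div}X\doteq\tfrac12\varepsilon^3I_2\int_\Gamma gH\Delta Z .$$

For the fourth term, integration by parts gives

$$a(e,Xe)=-\tfrac12\int_\Omega(|\Delta e|^2+e^2)\operatorname{div}X+\int_\Omega\Delta e\,\Big(2\sum_i\partial_iX\cdot\partial_i\nabla e+\Delta X\cdot\nabla e\Big).$$

Where $\zeta=1$ we have $\partial_nX=0$, so the sum involves only tangential derivatives of $\nabla e$. By the table and (3.12), these are $O(\varepsilon^2)$ in $L^2$. The same bound holds for all second derivatives of $e$ where $\zeta\ne1$, and $\|e\|+\|\nabla e\|_{L^6}\le C\varepsilon^2$. Since $\|\Delta e\|\le C\varepsilon^{3/2}$, the last integral is $O(\varepsilon^{7/2})\|\xi\|_{H^{5/6}}$ by (3.17). Thus (3.14) gives

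$$-a(e,Xe)\doteq\tfrac12\varepsilon^3I_3\int_\Gamma gH\Delta Z .$$

The fifth term is $\doteq0$, because $\|w\|_{L^1(\mathcal A)}\le C\varepsilon^{10/3}$ and Lemma 3.4 applies to $\theta$.

Adding these terms and using (3.9), we find

$$(\xi,e)_{\mathcal I}\doteq\varepsilon^3c_0\int_\Gamma g\big(B+\tfrac12H\Delta Z\big)=\varepsilon^3c_0\int_\Gamma\Big[g\,\partial_n\Delta Z+\big(f+\tfrac12Hg\big)\Delta Z\Big].$$

By (3.2) and (3.18), applied to an extension of $z$ to $Y$, the right-hand side equals $\varepsilon^3(\xi,z)_{\mathcal I}$. □

*Proof of Theorem 3.2.* The limits (3.6) follow from (3.14).

Apply Lemma 3.5 with $\xi=e-\varepsilon^3z=\theta+(w-\varepsilon^3z)$, and let $m=\varepsilon^{-3}\|\xi\|_{L^2(\mathcal I)}$. On $\mathcal I$, the function $w-\varepsilon^3z$ is $O(\varepsilon^3)$ in $L^2$ and $O(\varepsilon^{5/2})$ in $H^1$. The function $\theta$ is $O((1+m)\varepsilon^3)$ in $L^2$ and $O(\varepsilon^2)$ in $H^2$. Interpolation gives

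$$\|\xi\|_{H^{5/6}}\le C(1+m)^{7/12}\varepsilon^{31/12}.$$

Hence (3.16) becomes

$$m^2\le C\varepsilon^{1/7}m+C\varepsilon^{1/12}(1+m)^{7/12}.$$

So $m\to0$, which is (3.3).

We now know $\|\theta\|\le C\varepsilon^3$ on all of $\Omega$, and therefore $\|\nabla\theta\|\le C\varepsilon^{5/2}$. By this and Lemma 3.4, the limits in (3.4) and (3.5) may be computed with $w$ in place of $e$. By the table, only the lift-off layer contributes. Along each normal,

$$\int_{\varepsilon t_0}^{\varepsilon t_1}w^2\,dn=\frac{\varepsilon^7g^2\kappa_\mu^2}{252\,\mu^3},\qquad \int_{\varepsilon t_0}^{\varepsilon t_1}(\partial_nw)^2\,dn=\frac{3\varepsilon^5g^2\kappa_\mu^2}{35\,\mu}.$$

Inserting (3.10) and integrating over $\Gamma$ proves (3.4) and (3.5). □

**Remark 3.6.** The exponent $2$ is critical. The limit (3.4) is carried by $\Lambda$, which has volume $O(\gamma^{-1/6})$. By Hölder's inequality,

$$\|y-y^\gamma\|_{L^p}\ge c\,\gamma^{-2/3-1/(6p)}\qquad(2\le p\le\infty).$$

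So the order $3/4$ holds in $L^p(\Omega)$ exactly for $p\le2$. The rescaled error $\gamma^{3/4}(y-y^\gamma)$ converges weakly, but not strongly, in $L^2(\Omega)$.

## 4 Finite element discretization and parameter selection

Let $X_h\subset H^1_0(\Omega)$ be a finite element space with Galerkin solution operator $\mathcal G_h$. We assume the estimates customary for linear elements on quasi-uniform meshes,

$$\|(\mathcal G-\mathcal G_h)q\|_{H^1}\le Ch\|q\|,\qquad\|(\mathcal G-\mathcal G_h)q\|_{L^\infty}\le Ch^2|\log h|^2\|q\|_{L^\infty}. \tag{4.1}$$

Let $u_h^\gamma$ solve (1.2) with $\mathcal G_h$ in place of $\mathcal G$. Put $y_h^\gamma=\mathcal G_hu_h^\gamma$ and $\lambda_h^\gamma=\gamma(y_h^\gamma-b)^+$. The following lemma adapts [5, Theorem 3.5]. Its order is the one obtained in [3] for the unregularized problem.

**Lemma 4.1.** *For constant $b>0$, under (4.1) and uniformly in $\gamma$,*

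$$\|u^\gamma-u_h^\gamma\|+\|y^\gamma-y_h^\gamma\|_{H^1}\le Ch|\log h|.$$

*Proof.* Set $r=y_0-y^\gamma-\lambda^\gamma$ and $r_h=y_0-y_h^\gamma-\lambda_h^\gamma$, so that $u^\gamma=\mathcal Gr$ and $u_h^\gamma=\mathcal G_hr_h$. From $(r,y^\gamma)=\|u^\gamma\|^2\ge0$ we get $\|y^\gamma\|\le\|y_0\|$ and $b\|\lambda^\gamma\|_{L^1}\le\|y_0\|^2$. The discrete quantities obey the same bounds.

The function $Q=(u^\gamma)^2+\gamma((y^\gamma-b)^+)^2$ vanishes on $\partial\Omega$ and satisfies $-\Delta Q\le2u^\gamma(y_0-y^\gamma)$. The maximum principle gives $\|u^\gamma\|_{L^\infty}^2\le C\|u^\gamma\|_{L^\infty}$. Hence $\|u^\gamma\|_{L^\infty}\le C$ and $\|\nabla u^\gamma\|^2=(r,u^\gamma)\le C$.

Let $\rho=u^\gamma-u_h^\gamma$. Since $(r-r_h,y^\gamma-y_h^\gamma)\le0$,

$$\|\rho\|^2\le((\mathcal G-\mathcal G_h)r,\rho)-(r-r_h,(\mathcal G-\mathcal G_h)u^\gamma)\le Ch\|\rho\|+Ch^2|\log h|^2 .$$

Here we used that $(\mathcal G-\mathcal G_h)r$ is the Ritz projection error of $u^\gamma$, which is at most $Ch\|u^\gamma\|_{H^1}$ in $L^2$. The bound for the state follows from (4.1). □

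The triangle inequality and Theorem 3.2 now give the thresholds for $\gamma$.

**Corollary 4.2.** *Let $b>0$ be constant, let Assumption 3.1 and (4.1) hold, and choose $\gamma=h^{-s}$ with $s>0$. As $h\to0$,*

$$\|y-y_h^\gamma\|_{H^1}\asymp h^{7s/12}\ \text{ if }s<\tfrac{12}7,\qquad\|u-u_h^\gamma\|\asymp h^{3s/8}\ \text{ if }s<\tfrac83 .$$

*For $s\ge\frac{12}7$ and $s\ge\frac83$, respectively, these errors are $O(h|\log h|)$.*

For such problems, the choice $\gamma=h^{-2}$ discussed in [5] gives first order accuracy of the state in $H^1$, up to a logarithm, but exactly the order $3/4$ for the control.

## Conclusions

For a constant bound, the $L^2$-error of the state is bounded below by a multiple of the penalty term. It can therefore be dominated by the $L^2$-violation only if the multiplier is square integrable. For smooth active regions with strict complementarity, the lower bound is attained and the state converges at exactly twice the order of the control. A jump in the second derivatives of the bound can remove almost all of this gain. We have not determined the best order of the state that is guaranteed for a constant bound and an arbitrary active set.

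## References

[1] Bergounioux, M., Kunisch, K.: *On the structure of Lagrange multipliers for state-constrained optimal control problems*, Systems Control Lett. **48**, 169–176 (2003).

[2] Casas, E.: *Control of an elliptic problem with pointwise state constraints*, SIAM J. Control Optim. **24**, 1309–1318 (1986).

[3] Casas, E., Mateos, M., Vexler, B.: *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. **20**, 803–822 (2014).

[4] Christof, C., Meyer, C.: *A note on a priori $L^p$-error estimates for the obstacle problem*, Numer. Math. **139**, 27–45 (2018).

[5] Hintermüller, M., Hinze, M.: *Moreau-Yosida regularization in state constrained elliptic control problems: error estimates and parameter adjustment*, Preprint SPP1253-08-04 (2008); SIAM J. Numer. Anal. **47**, 1666–1683 (2009). Numbering refers to the preprint.

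[6] Hintermüller, M., Kunisch, K.: *Feasible and noninterior path-following in constrained minimization with low multiplier regularity*, SIAM J. Control Optim. **45**, 1198–1221 (2006).

[7] Hintermüller, M., Schiela, A., Wollner, W.: *The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control*, SIAM J. Optim. **24**, 108–126 (2014).

[8] Lions, J.-L., Magenes, E.: *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, Berlin (1972).

[9] Nochetto, R. H.: *Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries*, Numer. Math. **54**, 243–255 (1988).

[10] Prager, W., Synge, J. L.: *Approximations in elasticity based on the concept of function space*, Quart. Appl. Math. **5**, 241–269 (1947).

[11] Pucci, P., Serrin, J.: *A general variational identity*, Indiana Univ. Math. J. **35**, 681–703 (1986).

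[12] Weitsman, Y.: *On foundations that react in compression only*, J. Appl. Mech. **37**, 1019–1030 (1970).
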